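# A Short Proof of the Convergence Orders of Two Schemes with Memory for the Moore–Penrose Inverse

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cordero, Maimó, Torregrosa and Vassileva stated that a Steffensen scheme with memory and a Kurchatov-type scheme converge to the Moore–Penrose inverse with orders $1+\sqrt2$ and $(1+\sqrt5)/2$, provided that the singular vectors of the matrix $A$ diagonalize the seeds. Convergence can fail under that hypothesis alone. We prove the corrected theorem with one product identity and one induction. If the seeds satisfy $A^\dagger AX=X=XAA^\dagger$, every sequence that converges to $A^\dagger$ has at least the stated R-order, and convergence is guaranteed when both initial residuals have norm less than $1$ (Steffensen) or $1/3$ (Kurchatov-type). The proof needs no diagonalization, commutativity or general theorem on R-orders. For diagonal seeds, we also show that the orders are exact for convergent sequences that do not terminate, and we determine when the Steffensen scheme converges.

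**Keywords:** Moore–Penrose inverse; Newton–Schulz iteration; methods with memory; order of convergence

**MSC:** 65H99; 15A09

## 1. Introduction

The inverse of a matrix $A$ can be approximated using only sums and matrix products. The basic example is the scheme $X_{k+1}=X_k(2I-AX_k)$ of Schulz [1], which is easy to analyze because each step squares the residual $I-X_kA$.

In 1965 and 1966, Ben-Israel [2] and Ben-Israel and Cohen [3] extended this scheme to the Moore–Penrose inverse $A^\dagger$. Residual arguments have remained the standard tool. In 2020, Stotsky [4] applied them to combinations of Newton–Schulz iterations. In 2026, Cordero, Rani and Torregrosa [5] applied them to a family without memory, whose iterates satisfy $A^\dagger AX_k=X_k=X_kAA^\dagger$.

Among schemes with memory, the secant iteration

$$X_{k+1}=X_{k-1}+X_k-X_{k-1}AX_k$$

was studied by Monsalve and Raydan [6] and by Artidiello et al. [7]. In 2023, Cordero, Maimó, Torregrosa and Vassileva [8] introduced the modified Kurchatov-type method (MKTM),

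$$X_{k+1}=2X_{k-1}-(2X_{k-1}-X_k)AX_k,\qquad k\ge0, \tag{1}$$

and Steffensen's method with memory (SMM),

$$X_{k+1}=X_{k-1}+(I-X_{k-1}A)(2I-X_kA)X_k,\qquad k\ge0. \tag{2}$$

Their main result is Theorem 9 of [8], whose nonsingular cases are Theorems 3 and 7 of that paper. It concerns a matrix $A\in\mathbb C^{m\times n}$ of rank $r\ge 1$ and seeds $X_{-1},X_0$ such that

$$U^*AV=\begin{bmatrix}\Sigma&0\\0&0\end{bmatrix},\qquad V^*X_jU=\begin{bmatrix}\Sigma_j&0\\0&0\end{bmatrix},\quad j=-1,0. \tag{3}$$

Here $U,V$ are unitary, $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ contains the positive singular values, and $\Sigma_{-1},\Sigma_0$ are diagonal of size $r\times r$. The theorem asserts that MKTM and SMM converge to $A^\dagger$ with orders $(1+\sqrt5)/2$ and $1+\sqrt2$, respectively.

**This statement needs a correction.** The seeds $X_{-1}=X_0=0$ satisfy (3), but both schemes then give $X_k=0$ for all $k$. We therefore prove the stated orders for *every* pair of seeds in (3) from which the sequence converges to $A^\dagger$, so that no true case of the assertion is lost. We also give explicit conditions that ensure convergence.

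The proof in [8], the only earlier one we know of, diagonalizes each scheme and derives scalar error equations. It then applies a theorem of Ortega and Rheinboldt [9] to each component, reassembles the components, and repeats the reduction for rectangular matrices. We instead write both schemes in terms of one operation under which residuals multiply. A single induction then covers both schemes and matrices of any size and rank.

Several ingredients are known. The residual technique goes back to [1–3]. For $A=I$, our operation is the circle composition of ring theory (see [10], up to a sign convention), and we claim no novelty for its product identity. The secant step inside SMM and the scalar forms of our recurrences appear in [8]. The simplification comes from using those recurrences directly for matrices, which need not commute.

Throughout, $\|\cdot\|$ is the spectral norm and arithmetic is exact. As in [8], order is measured by the R-order [9]: a sequence $X_k\to A^\dagger$ has R-order at least $p>1$ if $\|X_k-A^\dagger\|\le C\theta^{p^k}$ for some $C>0$, some $0\le\theta<1$ and all large $k$.

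Section 2 contains the proof, and Section 3 specializes it to the seeds (3). The rest of the paper is supplementary: Section 3.1 shows that the orders are exact for those seeds, Section 4 discusses the choice of seeds, and Section 5 concludes.

## 2. Kurchatov-Type Method and Steffensen with Memory

### 2.1. A Common Form for the Iterative Schemes

Let $A\in\mathbb C^{m\times n}$, and consider the linear space

$$\mathcal S=\{X\in\mathbb C^{n\times m}:\ A^\dagger AX=X=XAA^\dagger\}.$$

If $A$ is nonsingular, $\mathcal S$ contains every matrix. Define the residual and the secant step by

$$R(X)=(A^\dagger-X)A,\qquad Y\circ X=Y+X-YAX.$$

Since $A^\dagger AA^\dagger=A^\dagger$, we have

$$A^\dagger-X=R(X)A^\dagger\qquad\text{for } X\in\mathcal S. \tag{4}$$

**Lemma 1.** *If $X,Y\in\mathcal S$, then $Y\circ X\in\mathcal S$ and $R(Y\circ X)=R(Y)R(X)$.*

**Proof.** The product $YAX$ lies in $\mathcal S$, and hence so does $Y\circ X$. Moreover,

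$$(A^\dagger-Y)A(A^\dagger-X)=A^\dagger-Y-X+YAX=A^\dagger-Y\circ X.$$

Multiplying on the right by $A$ gives the result. $\square$

Expanding the products shows that (1) and (2) are, respectively,

$$X_{k+1}=(2X_{k-1}-X_k)\circ X_k,\qquad X_{k+1}=(X_{k-1}\circ X_k)\circ X_k.$$

Thus, seeds in $\mathcal S$ keep all the iterates in $\mathcal S$. Write $R_k=R(X_k)$. Since $R$ is affine, Lemma 1 gives

$$R_{k+1}=(2R_{k-1}-R_k)R_k\quad\text{(MKTM)},\qquad R_{k+1}=R_{k-1}R_k^2\quad\text{(SMM)}. \tag{5}$$

### 2.2. Convergence Analysis

From now on, the constants $p$ and $c$ depend on the scheme as follows.

| Scheme | $p$ | Equation for $p$ | $c$ |
|---|---|---|---|
| MKTM | $(1+\sqrt5)/2$ | $p^2=1+p$ | $3$ |
| SMM | $1+\sqrt2$ | $p^2=1+2p$ | $1$ |

**Theorem 1.** *Let $A\in\mathbb C^{m\times n}$, and let $\{X_k\}$ be generated by MKTM or SMM from seeds $X_{-1},X_0\in\mathcal S$.*

*(a) If $\|R_{-1}\|,\|R_0\|<1/c$, then $q=\max\{c\|R_{-1}\|,(c\|R_0\|)^{1/p}\}<1$ and*

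$$\|X_k-A^\dagger\|\le\|A^\dagger\|\,q^{p^{k+1}},\qquad k\ge-1.$$

*(b) The sequence converges to $A^\dagger$ if and only if two consecutive residuals have norm less than $1/c$. Whenever it converges to $A^\dagger$, its R-order is at least $p$.*

**Proof.** (a) Put $t_k=c\|R_k\|$ and $b_k=q^{p^{k+1}}$, so that $b_k\le b_{k-1}$. We show that $t_k\le b_k$. This holds for $k=-1,0$ by the choice of $q$. If it holds for $k-1$ and $k$, then (5) gives

$$\begin{aligned}
\text{MKTM:}\quad&t_{k+1}\le\tfrac13(2t_{k-1}+t_k)\,t_k\le b_{k-1}b_k=q^{p^k(1+p)}=b_{k+1},\\
\text{SMM:}\quad&t_{k+1}\le t_{k-1}t_k^2\le b_{k-1}b_k^2=q^{p^k(1+2p)}=b_{k+1}.
\end{aligned}$$

By (4), $\|X_k-A^\dagger\|\le\|A^\dagger\|\,\|R_k\|\le\|A^\dagger\|\,b_k$.

(b) If $X_k\to A^\dagger$, then $R_k\to0$, so $\|R_{N-1}\|,\|R_N\|<1/c$ for some $N\ge0$. Conversely, given such an $N$, apply (a) to the seeds $X_{N-1},X_N$. This yields $\|X_k-A^\dagger\|\le\|A^\dagger\|\theta^{p^k}$ for $k\ge N$, where $\theta=q^{p^{1-N}}<1$. $\square$

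**Remark 1.** The only property of $A^\dagger$ used above is $A^\dagger AA^\dagger=A^\dagger$. Theorem 1 therefore holds for any $G$ with $GAG=G$, once $A^\dagger$ is replaced by $G$ throughout, including in $\mathcal S$ and $R$. This covers the Drazin inverse and, when it exists, the group inverse.

## 3. Approximating the Moore–Penrose Inverse from Diagonal Seeds

The corrected form of Theorems 3, 7 and 9 of [8] is a special case of Theorem 1.

**Corollary 1.** *Assume (3). Whenever MKTM or SMM converges to $A^\dagger$, its R-order is at least $(1+\sqrt5)/2$ or $1+\sqrt2$, respectively. Convergence holds if $\|I_r-\Sigma_j\Sigma\|<1/c$ for $j=-1,0$.*

**Proof.** We have $A^\dagger A=V\operatorname{diag}(I_r,0)V^*$ and $AA^\dagger=U\operatorname{diag}(I_r,0)U^*$. Hence $X_j\in\mathcal S$ and $V^*R_jV=\operatorname{diag}(I_r-\Sigma_j\Sigma,0)$ for $j=-1,0$, and Theorem 1 applies. $\square$

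This completes the proof of the main result.

### 3.1. Exactness of the Orders

Under (3), the recurrences (5) show that

$$V^*R_kV=\operatorname{diag}(\rho_{k,1},\dots,\rho_{k,r},0,\dots,0)$$

for all $k$, and that each entry obeys the scalar form of (5). We omit the second index when discussing a single entry. The next proof follows the classical argument for the scalar secant method (see [11]).

**Theorem 2.** *Assume (3), and suppose that MKTM or SMM converges to $A^\dagger$. Then either $X_k=A^\dagger$ for all large $k$, or*

$$\lim_{k\to\infty}\frac{\|R_{k+1}\|}{\|R_k\|^p}=L,$$

*where $L=2^{1/p}$ for MKTM and $L=1$ for SMM. In the latter case, $\|X_{k+1}-A^\dagger\|/\|X_k-A^\dagger\|^p$ stays between two positive constants for large $k$, so the order is exactly $p$.*

**Proof.** An entry that vanishes at some $k\ge0$ remains zero. If every entry does so, (4) gives the first alternative.

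Otherwise, consider any entry with $\rho_k\ne0$ for all $k\ge0$. For $k\ge1$, write $\rho_{k+1}=\lambda_k\rho_{k-1}\rho_k^a$. For SMM, $a=2$ and $\lambda_k=1$. For MKTM, $a=1$ and

$$\lambda_k=2-\rho_k/\rho_{k-1}=2-2\rho_{k-2}+\rho_{k-1}\to2.$$

In both cases, $p-a=1/p$ and $\ln|\lambda_k|\to(1+1/p)\ln L$. Therefore $z_k=\ln(|\rho_{k+1}|/|\rho_k|^p)$ satisfies $z_k=\ln|\lambda_k|-z_{k-1}/p$, and so

$$|z_k-\ln L|\le|z_{k-1}-\ln L|/p+o(1).$$

Since $p>1$, it follows that $z_k\to\ln L$. Thus, given $0<\varepsilon<L$, every entry satisfies

$$(L-\varepsilon)|\rho_{k,i}|^p\le|\rho_{k+1,i}|\le(L+\varepsilon)|\rho_{k,i}|^p$$

for large $k$, including the entries that have vanished. Taking the maximum over $i$ gives the limit. The last assertion follows from $\|R_k\|/\|A\|\le\|X_k-A^\dagger\|\le\|A^\dagger\|\,\|R_k\|$. $\square$

## 4. Choice of the Initial Estimations

For SMM, the hypothesis missing from [8] can be given in closed form.

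**Theorem 3.** *Assume (3). Then SMM converges to $A^\dagger$ if and only if*

$$|\rho_{-1,i}|\,|\rho_{0,i}|^{1+\sqrt2}<1,\qquad i=1,\dots,r.$$

**Proof.** By (4), convergence to $A^\dagger$ means that every entry tends to zero. If $\rho_{-1}\rho_0=0$, the inequality holds and $\rho_k=0$ for $k\ge1$.

Otherwise, $y_k=\ln|\rho_k|$ satisfies $y_{k+1}=2y_k+y_{k-1}$. Hence

$$y_k=\alpha p^k+\beta(-1/p)^k,\qquad\text{where}\quad\alpha(p+1/p)=y_{-1}+py_0.$$

So $\rho_k\to0$ exactly when $\alpha<0$, which is the stated inequality. $\square$

We do not obtain such a description for MKTM, and we do not claim that the radius $1/3$ is optimal. However, both schemes converge from the seeds used in the experiments of [8], which correspond to $\gamma=1/\|A\|^2$ below.

**Theorem 4.** *Let $A\ne0$, $0<\gamma\le1/\|A\|^2$, $X_{-1}=\gamma A^*$ and $X_0=X_{-1}/2$. Then MKTM and SMM converge to $A^\dagger$, with R-orders at least $(1+\sqrt5)/2$ and $1+\sqrt2$, respectively.*

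**Proof.** These seeds satisfy (3), and each entry starts from $\rho_{-1}=1-s$ and $\rho_0=1-s/2$, where $s=\gamma\sigma_i^2\in(0,1]$. Corollary 1 settles SMM. For MKTM, it suffices to show that each entry tends to zero.

Suppose first that $s\le2/3$. The conditions

$$0\le\rho_{k-1},\rho_k<1,\qquad\rho_k\le2\rho_{k-1}$$

hold for $k=0$. They persist, because

$$\rho_{k+1}=\rho_k(2\rho_{k-1}-\rho_k)=\rho_{k-1}^2-(\rho_{k-1}-\rho_k)^2$$

then satisfies $0\le\rho_{k+1}\le\min\{2\rho_k,\rho_{k-1}^2\}$. The bound $\rho_{k+1}\le\rho_{k-1}^2$ now gives $\rho_k\to0$.

If $s>2/3$, put $u=\rho_0\in[1/2,2/3)$, so that $\rho_{-1}=2u-1$. Then

$$|\rho_1|=u(2-3u)\le\tfrac14,\qquad|\rho_2|=|\rho_1|\,u(4-3u)<\tfrac14\cdot\tfrac43=\tfrac13.$$

Theorem 1(b), applied to the $1\times1$ matrix $A=1$ with iterates $1-\rho_k$, gives $\rho_k\to0$. $\square$

## 5. Conclusions

Both schemes of [8] are built from the secant step, under which residuals multiply. For seeds in $\mathcal S$, this identity and one induction give convergence from small residuals and the stated R-orders for every sequence that converges to $A^\dagger$. The diagonal hypothesis of [8] is neither sufficient for convergence nor needed for these bounds. In Sections 3.1 and 4, it serves only to prove that the orders are exact and to describe particular sets of seeds.
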